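# Nearly minimal signed cubature rules for product measures in every dimension and degree

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A cubature rule of degree $2m$ or $2m+1$ in $d$ variables needs at least $\binom{m+d}{d}$ nodes, and Gaussian quadrature attains this bound when $d=1$. We prove that, if weights of both signs are allowed, the bound is attained up to a factor $25(\min\{d,m\}+1)^4$ for every product measure whose marginals have finite moments and infinite support. Equivalently, this many nodes make the posterior variance of Bayesian cubature with a polynomial kernel vanish. To our knowledge, all earlier factors grow exponentially with $\min\{d,m\}$. For the Gaussian kernel and a continuous product density on a cube, the same construction determines the exponent of the optimal posterior variance up to a factor $1-O(d^{-1}\log d)$.

***Index Terms*—** Bayesian cubature, Gaussian cubature, minimal cubature rules, sparse grids, Jacobi matrices

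## 1. INTRODUCTION

Bayesian cubature [1, 2] places a Gaussian process prior on an integrand and reports the posterior distribution of its integral. Extending the work in [3], Karvonen and Särkkä [4] showed that polynomial covariance kernels reproduce the classical rules. In one dimension the optimal Bayesian rule for such a kernel is the Gaussian rule, whose $m+1$ nodes determine the integral of a polynomial of degree $2m+1$. They asked what more can be said in several variables, pointing to a theorem of Mysovskikh [5] and to rules that use derivatives. The basic question is how much of the Gaussian doubling of the degree survives in dimension $d$.

Let $N_m^d=\binom{m+d}{d}$. A rule of degree $2m+1$ has at least $N_m^d$ nodes, and $N_{2m+1}^d$ nodes always suffice [6]. The ratio of these numbers tends to $2^d$ as $m\to\infty$. The lower bound is rarely attained; see Möller [7] for centrally symmetric measures and [8, 9] for related obstructions at high degree. A count of equations and unknowns suggests $N_{2m+1}^d/(d+1)$ nodes, which is the usual yardstick in numerical searches [10].

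Better upper bounds are known for product measures when the degree is fixed and $d\to\infty$. Sparse grids [11] use about $2^md^m/m!$ nodes [12], and error-correcting codes give positive rules with $O_m(d^m)$ nodes [13]. For symmetric measures, Hinrichs and Novak [14] asymptotically attain Möller's bound in degrees five and seven. On the simplex, which is not a product domain, the Grundmann–Möller rules [15] have only $N_m^{d+1}$ nodes. For the cube and the Gaussian measure, however, all published bounds that we know of leave a gap exponential in $\min\{d,m\}$.

In this article we reduce the gap to a polynomial in $\min\{d,m\}$ for all product measures with finite moments and infinitely supported marginals. This is Theorem 4 in Section 3. It follows that in each fixed dimension $d\ge 30$ the count of equations and unknowns overestimates the size of a minimal rule of high degree, by a factor exponential in $d$. Section 4 treats spherically symmetric measures and the Gaussian kernel, and Section 5 contains examples.

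The idea is to let the nodes of a univariate rule move with a parameter $z$, so that the $j$th weight is of order $z^{2j}$ while the moments are low-degree polynomials in $z$. The product rule can then be truncated as if Gaussian rules were nested. We borrow the Jacobi matrix description of Gaussian rules from Golub and Welsch [16] and the truncation of a tensor product from Smolyak [11]. Turning a degenerating family into an exact formula by interpolation in the parameter is an idea of Bini [17].

Our rules have weights of both signs, as Bayesian rules may, and we make no claim about their numerical stability. Negative weights cannot be avoided in general (Section 5). The constants are too large to be of interest in two or three dimensions.

## 2. CLASSICAL AND BAYESIAN CUBATURE

Let $\Omega=\Omega_1\times\cdots\times\Omega_d$ be a product of intervals and let $\mu=\mu_1\otimes\cdots\otimes\mu_d$. Throughout, each $\mu_i$ is a probability measure on $\Omega_i$ with infinite support and finite moments of all orders. A *cubature rule* is a functional

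$$Q(f)=\sum_{j=1}^n w_jf(\mathbf{x}_j)\approx\mu(f):=\int_\Omega f\,\mathrm{d}\mu$$

with nodes $\mathbf{x}_j\in\Omega$ and weights $w_j\in\mathbb{R}$. We fix an arbitrary non-empty open box $U=U_1\times\cdots\times U_d\subset\Omega$. All rules constructed in Sections 2 and 3 have their nodes in $U$.

### 2.1. Classical cubature

Let $\mathbb{P}_p^d$ be the space of $d$-variate polynomials of total degree at most $p$, so that $\dim\mathbb{P}_p^d=N_p^d$. We say that $Q$ is of *degree* $p$ if $Q=\mu$ on $\mathbb{P}_p^d$, without requiring that $p$ be maximal. For $\boldsymbol\kappa\in\mathbb{N}_0^d$ we write $|\boldsymbol\kappa|=\kappa_1+\cdots+\kappa_d$. Counting multi-indices with one more component gives

$$\sum_{|\boldsymbol\kappa|\le m}(m+1-|\boldsymbol\kappa|)=N_m^{d+1}=\Big(1+\frac{m}{d+1}\Big)N_m^d. \tag{1}$$

We need one standard fact about Gaussian quadrature [16]. For each $i$ there is a real symmetric tridiagonal *Jacobi matrix* $\mathbf{J}$, indexed by $0,\dots,m$, such that

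$$\mathbf{e}_0^\mathsf{T}\mathbf{J}^\beta\mathbf{e}_0=\mu_i(x^\beta),\qquad 0\le\beta\le 2m+1, \tag{2}$$

where $\mathbf{e}_0=(1,0,\dots,0)^\mathsf{T}$.

### 2.2. Bayesian cubature

Assign $f$ a centred Gaussian process prior with the kernel $k(\mathbf{x},\mathbf{x}')=\sum_j\varphi_j(\mathbf{x})\varphi_j(\mathbf{x}')$. The mean squared error of a rule under the prior, which is also its squared worst-case error in the reproducing kernel Hilbert space, is

$$e(Q)^2=\sum_j\big[\mu(\varphi_j)-Q(\varphi_j)\big]^2. \tag{3}$$

For given nodes, the posterior mean of $\mu(f)$ is a rule whose weights minimise (3). The minimum is the posterior variance $V_{\text{BQ}}$ [2, 4].

The *polynomial kernel* of degree $p$ is obtained when the $\varphi_j$ form a basis of $\mathbb{P}_p^d$.

**Definition 1.** For the polynomial kernel of degree $p$, let $n_p$ be the least $n$ such that $V_{\text{BQ}}=0$ for some set of at most $n$ nodes. Let $\underline{n}_p$ be the least $n$ such that the infimum of $V_{\text{BQ}}$ over these sets is zero.

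By (3), neither number depends on the basis, and $n_p$ is the minimal number of nodes of a classical rule of degree $p$. The evaluations at a minimal node set are linearly independent on $\mathbb{P}_p^d$, since otherwise a node could be removed. The weights are therefore unique, and a minimal classical rule is an optimal Bayesian rule.

The following lower bound is classical [6].

**Lemma 2.** *If $p\ge 2m$, then $N_m^d\le\underline{n}_p\le n_p$.*

*Proof.* If $Q$ has fewer than $N_m^d$ nodes, the matrix $[Q(\mathbf{x}^{\boldsymbol\alpha+\boldsymbol\alpha'})]_{|\boldsymbol\alpha|,|\boldsymbol\alpha'|\le m}$ is singular. So is every limit of such matrices. The corresponding matrix for $\mu$ is positive-definite because no non-zero polynomial vanishes on a product of infinite sets. □

### 2.3. Moving nodes

For a function $F$ that is real-analytic near $z=0$, let $[z^l]F$ denote its $l$th Taylor coefficient and set

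$$T_r[F]=\sum_{l=0}^r[z^l]F.$$

If $F$ agrees modulo $z^{r+1}$ with a polynomial $P$ of degree at most $r$, then $T_r[F]=P(1)$. Moreover, $T_r[z^jF]$ equals $T_{r-j}[F]$ for $j\le r$ and vanishes for $j>r$.

**Lemma 3.** *Let the function $W$ and the curve $\boldsymbol\gamma$ be real-analytic near zero, with $\boldsymbol\gamma(0)\in U$. Define $\Lambda(f)=T_r[W(z)f(\boldsymbol\gamma(z))]$.*

*(i) There are rules with at most $r+1$ nodes in $U$ that converge to $\Lambda$ on every smooth function.*

*(ii) For each $p$ there is a rule with at most $rp+1$ nodes in $U$ that equals $\Lambda$ on $\mathbb{P}_p^d$.*

*Proof.* The number $\Lambda(f)$ is a fixed linear combination of the derivatives of $f\circ\boldsymbol\gamma$ at zero of orders $0,\dots,r$. For (i), replace them with forward difference quotients at $z=0,h,\dots,rh$ and let $h\to0$.

For (ii), replace $\boldsymbol\gamma$ with its Taylor polynomial of degree $r$, which does not change $\Lambda$. For $f\in\mathbb{P}_p^d$ the composition $f\circ\boldsymbol\gamma$ is now a polynomial of degree at most $rp$. Its derivatives at zero are fixed linear combinations of its values at any $rp+1$ distinct points. We take these points so small that their images lie in $U$. □

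## 3. NEARLY MINIMAL CUBATURE RULES VIA MOVING NODES

The main result states that Lemma 2 is sharp up to a polynomial factor.

**Theorem 4.** *Let $\mu$ be a product measure as in Section 2, let $d\ge1$ and $m\ge0$, and let $p\in\{2m,2m+1\}$. Then*

$$1\le\frac{\underline{n}_p}{N_m^d}\le\min\Big\{2+\frac{2m}{d+1},\ \frac92(d+1)\Big\} \tag{4}$$

*and*

$$1\le\frac{n_p}{N_m^d}\le\min\Big\{(2m+1)\Big(2+\frac{2m}{d+1}\Big),\ 25(d+1)^4\Big\}. \tag{5}$$

*In particular, there is a rule of degree $2m+1$ with real weights and at most $25(\min\{d,m\}+1)^4N_m^d$ nodes. The nodes can be taken in any prescribed open box in $\Omega$.*

Section 3.1 gives the first term in each minimum. Sections 3.2 and 3.3 give the second, which does not depend on the degree.

### 3.1. A deformation of the Gaussian rule

**Lemma 5.** *Fix $i$ and distinct points $t_0,\dots,t_m\in U_i$. There are functions $w_j$ and $x_j$, real-analytic near zero and with $x_j(0)=t_j$, such that*

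$$G_z(f)=\sum_{j=0}^m z^{2j}w_j(z)f(x_j(z))$$

*has the following property. For $0\le\beta\le2m+1$, the function $z\mapsto G_z(x^\beta)$ coincides near zero with a polynomial of degree at most $\beta$ whose value at $z=1$ is $\mu_i(x^\beta)$.*

*Proof.* Take $\mathbf{J}$ from (2) and set

$$\mathbf{J}(z)=(1-z)\operatorname{diag}(t_0,\dots,t_m)+z\mathbf{J},\qquad G_z(f)=\mathbf{e}_0^\mathsf{T}f(\mathbf{J}(z))\mathbf{e}_0.$$

The stated property holds because $\mathbf{J}(z)$ is affine in $z$ and $\mathbf{J}(1)=\mathbf{J}$.

For small real $z$ the symmetric matrix $\mathbf{J}(z)$ has simple eigenvalues $x_j(z)$ with $x_j(0)=t_j$. The eigenvalues and the spectral projections are analytic in $z$. By the spectral theorem, $G_z$ is a quadrature rule with the nodes $x_j(z)$. The weight of $x_j(z)$ is $v_0^2$, where $(v_0,\dots,v_m)$ is a corresponding unit eigenvector.

It remains to show that $v_0=O(|z|^j)$. For $l<j$, row $l$ of the eigenvalue equation reads

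$$\big(x_j(z)-[\mathbf{J}(z)]_{ll}\big)v_l=z\big([\mathbf{J}]_{l,l-1}v_{l-1}+[\mathbf{J}]_{l,l+1}v_{l+1}\big),$$

where the first term on the right is absent if $l=0$. The factor on the left tends to $t_j-t_l\ne0$. Induction on $l$ therefore gives $|v_l|\le C|z||v_{l+1}|$ for $l<j$ and small $z$. As $|v_j|\le1$, the claim follows. □

**Proposition 6.** *We have $\underline{n}_{2m+1}\le2N_m^{d+1}$ and $n_{2m+1}\le2(2m+1)N_m^{d+1}$.*

*Proof.* Apply Lemma 5 in each coordinate and form the tensor product of the resulting rules. Its value at $f$ is

$$F(z)=\sum_{\boldsymbol\kappa\in\{0,\dots,m\}^d}z^{2|\boldsymbol\kappa|}W_{\boldsymbol\kappa}(z)f(\boldsymbol\gamma_{\boldsymbol\kappa}(z)),$$

where $W_{\boldsymbol\kappa}$ and $\boldsymbol\gamma_{\boldsymbol\kappa}$ are analytic and $\boldsymbol\gamma_{\boldsymbol\kappa}(0)\in U$.

Let $f=\mathbf{x}^{\boldsymbol\alpha}$ with $|\boldsymbol\alpha|\le2m+1$. Then $F$ is a product of polynomials of degrees at most $\alpha_1,\dots,\alpha_d$, and the value of this product at $z=1$ is $\mu(f)$. Hence $\mu(f)=T_{2m+1}[F]$. The terms with $|\boldsymbol\kappa|>m$ are divisible by $z^{2m+2}$ and do not contribute. By linearity,

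$$\mu(f)=\sum_{|\boldsymbol\kappa|\le m}T_{2m+1-2|\boldsymbol\kappa|}\big[W_{\boldsymbol\kappa}(z)f(\boldsymbol\gamma_{\boldsymbol\kappa}(z))\big],\qquad f\in\mathbb{P}_{2m+1}^d. \tag{6}$$

Apply Lemma 3 to each term, with $r+1=2(m+1-|\boldsymbol\kappa|)$. Part (i) uses $r+1$ nodes and part (ii) at most $(2m+1)(r+1)$. Summation by means of (1) gives both bounds. □

Identity (6) has exactly $N_m^d$ terms. It can be read as a Gaussian cubature rule in which each node carries derivatives along a single curve.

### 3.2. Moving the nodes in blocks

If $m$ is much larger than $d$, the derivatives in (6) have high order. We lower the order by letting each power of $z$ bring in $b$ nodes and $2b$ moments. Write

$$\lambda(\beta)=\Big\lfloor\frac{\beta}{2b}\Big\rfloor+1.$$

**Lemma 7.** *Let $L$ be any real linear functional on univariate polynomials and let $b,M\ge1$. Let $t_{ja}$, for $0\le j\le M$ and $1\le a\le b$, be distinct real numbers. There are real polynomials $w_{ja}$ and $x_{ja}$ of degree at most $M-j$, with $w_{ja}(0)=1$ and $x_{ja}(0)=t_{ja}$, such that*

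$$G_z=\sum_{j=0}^Mz^jR_{j,z},\qquad R_{j,z}(f)=\sum_{a=1}^bw_{ja}(z)f(x_{ja}(z)),$$

*has the following property. If $\lambda(\beta)\le M$, then $G_z(x^\beta)$ agrees modulo $z^{M+1}$ with a polynomial of degree at most $\lambda(\beta)$ whose value at $z=1$ is $L(x^\beta)$.*

*Proof.* We proceed in steps $l=1,\dots,M$. At step $l$ we choose

$$\omega_{ja}=[z^{l-j}]w_{ja},\qquad\xi_{ja}=[z^{l-j}]x_{ja}\qquad(j<l,\ 1\le a\le b).$$

These numbers do not affect the coefficients of $G_z(f)$ of order below $l$. Since $l-j\ge1$ and $w_{ja}(0)=1$,

$$[z^l]G_z(f)=\sum_{j<l}\sum_{a=1}^b\big[\omega_{ja}f(t_{ja})+\xi_{ja}f'(t_{ja})\big]+H_l(f), \tag{7}$$

where the functional $H_l$ depends only on the initial values and on earlier choices.

Hermite interpolation at $lb$ distinct points is uniquely solvable in the polynomials of degree below $2lb$. The double sum in (7) can therefore be made equal to any linear functional on this space. In other words, we may prescribe $[z^l]G_z(x^\beta)$ for all $\beta$ with $\lambda(\beta)\le l$. We set

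$$[z^l]G_z(x^\beta)=\begin{cases}L(x^\beta)-T_{l-1}[G_z(x^\beta)]&\text{if }\lambda(\beta)=l,\\ 0&\text{if }\lambda(\beta)<l.\end{cases} \tag{8}$$

After step $M$, the coefficients of $G_z(x^\beta)$ of orders $0,\dots,\lambda(\beta)$ sum to $L(x^\beta)$, and those of orders $\lambda(\beta)+1,\dots,M$ vanish. □

### 3.3. From limits to exact rules

Lemma 3(ii) costs a factor proportional to the degree. The next lemma avoids this by treating a whole block at once. A few auxiliary nodes keep the leading coefficients of the node polynomial fixed, and this makes the moments polynomials of low degree in $z$.

**Lemma 8.** *Let $R_z(f)=\sum_{a=1}^bw_a(z)f(x_a(z))$, where $w_a$ and $x_a$ are real polynomials and the $x_a(0)$ are distinct points of an open interval $I$. For any integers $r,s\ge0$ there are linear functionals $\widetilde R_z$ on polynomials such that, for all $\beta\ge0$:*

*(i) $\widetilde R_z(x^\beta)$ is a polynomial in $z$ of degree at most $r(1+\lfloor\beta/(s+1)\rfloor)$;*

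*(ii) $\widetilde R_z(x^\beta)$ agrees with $R_z(x^\beta)$ modulo $z^{r+1}$.*

*Moreover, for all sufficiently small real $z$, the functional $\widetilde R_z$ is a quadrature rule with at most $b+s$ nodes in $I$.*

*Proof.* Let $\Pi(x)$ be a monic polynomial with $b+s$ simple roots in $I$, among them $x_1(0),\dots,x_b(0)$, and no other roots. Let $S(x,z)$ be the remainder of $\Pi$ on division by $\prod_a(x-x_a(z))$ with respect to $x$. The divisor is monic, so $S$ is a polynomial in both variables. It satisfies $\deg_xS<b$ and $S(x,0)=0$, and each $x-x_a(z)$ divides $\Pi-S$. Thus

$$A(x,z)=\sum_{a=1}^bw_a(z)\frac{\Pi(x)-S(x,z)}{x-x_a(z)}$$

is a polynomial with $\deg_xA<b+s$. Expanding in powers of $1/x$ gives

$$\sum_{\beta\ge0}\frac{R_z(x^\beta)}{x^{\beta+1}}=\sum_{a=1}^b\frac{w_a(z)}{x-x_a(z)}=\frac{A}{\Pi-S}=\sum_{l\ge0}\frac{AS^l}{\Pi^{l+1}}.$$

Obtain $\widetilde A$ and $\widetilde S$ by deleting all powers of $z$ above $z^r$ from $A$ and $S$. Define $\widetilde R_z$ by

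$$\sum_{\beta\ge0}\frac{\widetilde R_z(x^\beta)}{x^{\beta+1}}=\frac{\widetilde A}{\Pi-\widetilde S}=\sum_{l\ge0}\frac{\widetilde A\widetilde S^l}{\Pi^{l+1}}. \tag{9}$$

The $l$th term on the right has degree at most $r(l+1)$ in $z$ and is $O(x^{-1-l(s+1)})$ as $x\to\infty$. It contributes to the coefficient of $x^{-\beta-1}$ only if $l\le\beta/(s+1)$. This proves (i), and termwise comparison of the two series proves (ii).

For small real $z$, the monic real polynomial $\Pi-\widetilde S$ is close to $\Pi$ and so has $b+s$ simple roots in $I$. The partial fraction decomposition of (9) exhibits $\widetilde R_z$ as a rule with these nodes and real weights. □

**Proposition 9.** *Let $b\ge1$ and $s\ge0$ be integers. Set $M=\lfloor m/b\rfloor+d$ and $E=d+\lfloor(2m+1)/(s+1)\rfloor$. Then*

$$\underline{n}_{2m+1}\le b^dN_M^{d+1},\qquad n_{2m+1}\le E(b+s)^dN_M^{d+1}.$$

*Proof.* Apply Lemma 7 to each $\mu_i$, with $t_{ja}\in U_i$. Denote the resulting functionals by $G_z^i$ and $R_{j,z}^i$, and put $R_{\boldsymbol\kappa,z}=R_{\kappa_1,z}^1\otimes\cdots\otimes R_{\kappa_d,z}^d$. Define

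$$\Lambda(f)=T_M\big[(G_z^1\otimes\cdots\otimes G_z^d)(f)\big]=\sum_{|\boldsymbol\kappa|\le M}T_{M-|\boldsymbol\kappa|}\big[R_{\boldsymbol\kappa,z}(f)\big]. \tag{10}$$

If $|\boldsymbol\alpha|\le2m+1$, then

$$\sum_{i=1}^d\lambda(\alpha_i)\le\Big\lfloor\frac{2m+1}{2b}\Big\rfloor+d=M.$$

Hence $\prod_iG_z^i(x^{\alpha_i})$ agrees modulo $z^{M+1}$ with a polynomial of degree at most $M$ whose value at $z=1$ is $\mu(\mathbf{x}^{\boldsymbol\alpha})$. It follows that $\Lambda=\mu$ on $\mathbb{P}_{2m+1}^d$.

Fix $\boldsymbol\kappa$ and let $r=M-|\boldsymbol\kappa|$. The rule $R_{\boldsymbol\kappa,z}$ has $b^d$ moving nodes. By Lemma 3(i), the corresponding term of (10) is a limit of rules with at most $(r+1)b^d$ nodes. Summation by means of (1) gives the first bound.

For the second bound, apply Lemma 8 with these $r$ and $s$ to each factor of $R_{\boldsymbol\kappa,z}$, and call the tensor product of the new functionals $\widetilde R_{\boldsymbol\kappa,z}$. By part (ii),

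$$T_r[R_{\boldsymbol\kappa,z}(f)]=T_r[\widetilde R_{\boldsymbol\kappa,z}(f)].$$

By part (i), $\widetilde R_{\boldsymbol\kappa,z}(f)$ is a polynomial in $z$ of degree at most $rE$ when $f\in\mathbb{P}_{2m+1}^d$. The right-hand side is therefore a linear combination, with coefficients independent of $f$, of the values of this polynomial at $rE+1$ small real points. Each value is given by a rule with at most $(b+s)^d$ nodes in $U$. Since $rE+1\le(r+1)E$, another use of (1) completes the proof. □

*Proof of Theorem 4.* The lower bounds are Lemma 2. For the upper bounds it suffices to take $p=2m+1$. The first term in each minimum comes from Proposition 6 and (1). If $m<(d+1)^2$, these terms are at most $2(d+2)$ and $4(d+1)^2(d+2)$, respectively, and so are smaller than the second terms.

Suppose then that $m\ge(d+1)^2$. Take $b=\lfloor m/(d+1)^2\rfloor$ and write $m/b=\rho(d+1)^2$, so that $1\le\rho<2$. By the inequality of arithmetic and geometric means,

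$$N_M^{d+1}=\frac{(M+1)\cdots(M+d+1)}{(d+1)!}\le\frac{\big(m/b+\frac32(d+1)\big)^{d+1}}{(d+1)!}\le\frac{(m/b)^{d+1}}{(d+1)!}\,\mathrm{e}^{3/(2\rho)}.$$

The convex function $\rho\,\mathrm{e}^{3/(2\rho)}$ is smaller than $9/2$ at $\rho=1$ and at $\rho=2$. Since $m^d/d!\le N_m^d$, we obtain

$$b^dN_M^{d+1}\le\rho\,\mathrm{e}^{3/(2\rho)}(d+1)\frac{m^d}{d!}\le\frac92(d+1)N_m^d. \tag{11}$$

With Proposition 9 this proves (4).

Next take $s=\lfloor b/d\rfloor$. Then $(b+s)^d\le\mathrm{e}\,b^d$. Furthermore, $s+1\ge(b+1)/d$ and $2m+1<2(b+1)(d+1)^2$, so that

$$E\le d+2d(d+1)^2\le2(d+1)^3.$$

Proposition 9 and (11) give $n_{2m+1}\le9\mathrm{e}(d+1)^4N_m^d$, and $9\mathrm{e}<25$. This proves (5).

Finally, if $m\le d$, the first term in (5) is at most $4(2m+1)\le25(m+1)^4$. All nodes were placed in the arbitrary box $U$. □

Stirling's formula and the limit $N_{2m+1}^d/N_m^d\to2^d$ as $m\to\infty$ now yield the following.

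**Corollary 10.** *For product measures as in Section 2 and rules with real weights:*

*(i) If $d\to\infty$ and $m/d\to\tau\in(0,\infty)$, then $n_{2m+1}^{1/d}\to(1+\tau)^{1+\tau}\tau^{-\tau}$.*

*(ii) For fixed $d$,*

$$\limsup_{m\to\infty}\frac{n_{2m+1}}{N_{2m+1}^d/(d+1)}\le\frac{25(d+1)^5}{2^d},$$

*and the right-hand side is smaller than one for $d\ge30$.*

## 4. ON OTHER MEASURES AND KERNELS

### 4.1. Spherically symmetric measures

Theorem 4 cannot hold for arbitrary measures. The moment vectors of $n$-point rules, and their limits, form a semialgebraic set of dimension at most $(d+1)n$. The moment vectors up to degree $p$ of finite positive measures on $\Omega$ contain an open set. A generic measure thus needs at least $N_p^d/(d+1)$ nodes. Spherical symmetry, however, is enough for a factor polynomial in $m$.

**Corollary 11.** *Let $\nu$ be a probability measure on $\mathbb{R}^d$ that has finite moments and is invariant under orthogonal maps. Then $\nu$ has a rule of degree $2m+1$ with real weights and at most $4(m+1)^3N_m^d$ nodes, all in any prescribed ball centred at the origin.*

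*Proof.* Let $\mu$ be the standard Gaussian measure. Both measures annihilate homogeneous polynomials of odd degree. On homogeneous polynomials of degree $2j$ we have $\nu=c_j\mu$ for some constant $c_j$.

Choose distinct $\sigma_0,\dots,\sigma_m\in(0,1]$ and solve the Vandermonde system $\sum_lu_l\sigma_l^{2j}=c_j$, $0\le j\le m$. Then

$$\nu(f)=\sum_{l=0}^mu_l\,\mu\big(f(\sigma_l\,\cdot)\big),\qquad f\in\mathbb{P}_{2m+1}^d.$$

Replace $\mu$ with the exact rule of Proposition 6, taking $U$ inside the ball. The number of nodes is at most $2(m+1)(2m+1)N_m^{d+1}\le4(m+1)^3N_m^d$. □

### 4.2. The Gaussian kernel

The doubling of the degree also shows when the posterior variance is positive. Consider the kernel $k(\mathbf{x},\mathbf{x}')=\exp(-\|\mathbf{x}-\mathbf{x}'\|^2/(2\ell^2))$ with a fixed length-scale $\ell>0$.

**Theorem 12.** *Let $\Omega=[-1,1]^d$ and suppose that each $\mu_i$ has a density that is continuous on $(-1,1)$. Let $V_n$ be the infimum of $V_{\text{BQ}}$ for the Gaussian kernel over sets of at most $n$ nodes, and put $m_n=(d!\,n)^{1/d}$. Then*

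$$2\Big(\frac92(d+1)\Big)^{-1/d}\le\liminf_{n\to\infty}\frac{\log(1/V_n)}{m_n\log m_n}\le\limsup_{n\to\infty}\frac{\log(1/V_n)}{m_n\log m_n}\le2.$$

The left-hand side is $2-O(d^{-1}\log d)$. For comparison, the error estimate below gives the constant $1$ for stable rules of degree $p$ with $N_p^d$ nodes, and $2(d!)^{-1/d}$ for products of Gaussian rules. The reduction to polynomials in the proof follows [18, 19].

*Proof.* Below, $C$ denotes constants that depend only on $d$, $\ell$ and $\mu$. We write $\|P\|_1$ for the sum of the absolute values of the coefficients of a polynomial $P$. This norm is submultiplicative.

Let $g(\mathbf{x})=\exp(-\|\mathbf{x}\|^2/(2\ell^2))$ and $L(f)=\mu(gf)$. Then $L$ is a product of univariate functionals whose moments are at most one in absolute value. The kernel has the features $g(\mathbf{x})\mathbf{x}^{\boldsymbol\alpha}/(\ell^{|\boldsymbol\alpha|}\sqrt{\boldsymbol\alpha!})$. Absorbing $g$ into the weights in (3) gives

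$$V_n=\inf_Q\sum_{\boldsymbol\alpha\in\mathbb{N}_0^d}\frac{[L(\mathbf{x}^{\boldsymbol\alpha})-Q(\mathbf{x}^{\boldsymbol\alpha})]^2}{\ell^{2|\boldsymbol\alpha|}\boldsymbol\alpha!}, \tag{12}$$

where $Q$ has at most $n$ nodes.

*Lower bound for $V_n$.* Let $m$ be the least integer with $N_m^d>n$, so that $m\sim m_n$. Given $Q$, choose $P\in\mathbb{P}_m^d$ that vanishes at its nodes and has $\|P\|_1=1$.

The density of $L$ is bounded away from zero on some box. The orthonormal product Legendre polynomials of this box of degree at most $m$ have $\|\cdot\|_1\le C^m$. Expanding $P$ in them shows that $L(P^2)\ge C^{-m}$.

On the other hand, $Q(P^2)=0$ and $\|P^2\|_1\le1$. By the Cauchy–Schwarz inequality, $L(P^2)^2$ is at most $C^m(2m)!$ times the sum in (12). Hence $\log(1/V_n)\le2m\log m+O(m)$.

*Upper bound for $V_n$.* For $b\ge1$ let $m=(d+1)^2b$ and $M=(d+1)^2+d$. Note that $M$ does not depend on $b$. Apply Lemma 7 to each factor of $L$ with

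$$t_{ja}=(jb+a-1)h\in[0,1),\qquad h=\frac{1}{(M+1)b},$$

and define $\Lambda$ by (10). As in Proposition 9, $\Lambda=L$ on $\mathbb{P}_{2m+1}^d$. By (11), $\Lambda$ is a limit of rules with at most $\frac92(d+1)N_m^d$ nodes. This convergence also holds in the norm appearing in (12), because the rules are difference quotients and $\mathbf{x}\mapsto(\mathbf{x}^{\boldsymbol\alpha}/(\ell^{|\boldsymbol\alpha|}\sqrt{\boldsymbol\alpha!}))_{\boldsymbol\alpha}$ is a smooth map into the square-summable sequences.

We claim that all coefficients of $w_{ja}$ and $x_{ja}$ are at most $C^b$ in absolute value. Suppose that those chosen before step $l$ are bounded by $B\ge1$, and set the others to zero for the moment. For complex $|z|\le1/(2B)$ we then have $|w_{ja}(z)|\le2$ and $|x_{ja}(z)|\le2$. By Cauchy's estimate, the Taylor coefficients of $G_z(x^\beta)$ of orders at most $M$ are bounded by

$$2(M+1)b\,2^\beta(2B)^M.$$

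Consequently, the values that (8) prescribes for the double sum in (7) at the monomials of degree below $2lb$ are bounded by $B^MC^b$.

Each $\omega_{ja}$ and $\xi_{ja}$ is the value of this double sum at a Hermite basis polynomial for $q=lb$ equispaced points. Let $u$ be the Lagrange polynomial of the $c$th of these points, $t$. Then

$$\|u\|_1\le\frac{(2/h)^{q-1}}{(c-1)!\,(q-c)!}\le\frac{(4/h)^{q-1}}{(q-1)!}\le\mathrm{e}^{4/h},\qquad|u'(t)|\le\frac qh.$$

The Hermite basis polynomials $(x-t)u^2$ and $[1-2u'(t)(x-t)]u^2$ therefore have $\|\cdot\|_1\le C^b$. The coefficients chosen at step $l$ are thus bounded by $B^MC^b$. There are only $M$ steps, so the claim follows.

Cauchy's estimate applied to (10) now gives $|\Lambda(\mathbf{x}^{\boldsymbol\alpha})|\le C^b2^{|\boldsymbol\alpha|}$ for every $\boldsymbol\alpha$. Recall that $\sum_{|\boldsymbol\alpha|=j}1/\boldsymbol\alpha!=d^j/j!$. If $n\ge\frac92(d+1)N_m^d$, we conclude from (12) that

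$$V_n\le C^b\sum_{j\ge2m+2}\frac{(4d/\ell^2)^j}{j!}\le\exp\big(-2m\log m+O(m)\big).$$

For given $n$, take the largest admissible $b$. Then $m\sim(\frac92(d+1))^{-1/d}m_n$, which completes the proof. □

## 5. SOME EXAMPLES

Let $\mu$ be the standard Gaussian measure on $\mathbb{R}^d$. We first work out (6) for $m=1$, $t_0=0$ and $t_1=1$. Here

$$\mathbf{J}(z)=\begin{pmatrix}0&z\\ z&1-z\end{pmatrix},\qquad x_0(z)=-z^2-z^3+O(z^4),\qquad x_1(z)=1-z+O(z^2).$$

The weight of $x_1(z)$ is $z^2+2z^3+O(z^4)$, and the two weights sum to one. With $\mathbf{e}_1,\dots,\mathbf{e}_d$ the coordinate vectors of $\mathbb{R}^d$, identity (6) becomes

$$\mu(f)=(1-3d)f(\mathbf{0})-2\sum_{i=1}^d\partial_if(\mathbf{0})+\sum_{i=1}^d\big[3f(\mathbf{e}_i)-\partial_if(\mathbf{e}_i)\big],\qquad f\in\mathbb{P}_3^d.$$

This is easily checked on monomials. It uses $N_1^d=d+1$ nodes and one directional derivative at each.

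The savings appear when both dimension and degree are large. The following table gives rounded node counts for $d=m=30$, that is, for degree $61$.

| Quantity | Nodes |
|---|---|
| Lower bound $N_m^d$ | $1.2\times10^{17}$ |
| Upper bound (4), arbitrarily small variance | $4.7\times10^{17}$ |
| Upper bound (5), exact rule | $2.8\times10^{19}$ |
| Count of equations and unknowns | $3.2\times10^{22}$ |
| Product Gaussian rule | $5.5\times10^{44}$ |

The case $m=d$ also shows that negative weights are necessary. By Corollary 10, a minimal rule of degree $2d+1$ has $4^{d+o(d)}$ nodes. Suppose instead that a rule of this degree has positive weights $w_j$. The nodes $\pm\mathbf{x}_j/\|\mathbf{x}_j\|$ for $\mathbf{x}_j\ne\mathbf{0}$, with weights proportional to $w_j\|\mathbf{x}_j\|^{2d}$, then form a positive rule of degree $2d+1$ on the unit sphere.

Yudin's bound [20] (see [21] for positive weights and the asymptotic form) states that a positive rule of degree $t$ on the unit sphere of $\mathbb{R}^d$ has at least $(1+2\iota)^{d+o(d)}$ nodes when $t/d\to\iota>0$. A positive rule of degree $2d+1$ for the Gaussian measure therefore has at least $5^{d+o(d)}$ nodes, exponentially more than a minimal rule.

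## 6. CONCLUSIONS AND DISCUSSION

For product measures and real weights, the least number of nodes of a rule of degree $2m+1$ is $\binom{m+d}{d}$ up to a polynomial in $\min\{d,m\}$. In this sense the correspondence between optimal Bayesian and Gaussian rules found in [4] persists in every dimension. For the Gaussian kernel on a cube, the same mechanism determines the exponent of the optimal posterior variance up to a factor that tends to one as the dimension grows.

The following questions remain open:

— We do not know whether $n_{2m+1}/N_m^d$, or at least $\underline{n}_{2m+1}/N_m^d$, is bounded by an absolute constant for product measures.

— The extrapolation from small $z$ to $z=1$ can produce very large weights. The trade-off between the number of nodes and $\sum_j|w_j|$ will decide whether such rules are of practical use.

— The factor in Corollary 11 grows with the degree. A factor polynomial in $d$ alone may be possible for the ball and the simplex.
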